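# Lower Bounds for Low-Regret and Decentralized Replanning with Randomly Relocated Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Planners for multi-robot data collection are usually compared by their regret with respect to the current sensor positions. We show that reducing this regret has an unavoidable worst-case cost in harvested data, and that decentralization multiplies the cost. We consider $M$ agents travelling $B$ edges of a graph of out-degree $K$, and $S$ sensors whose positions are independently redrawn $\Upsilon<B/2$ times. Let $L=MB\ln K$, and let $\Upsilon$ and $S$ be large enough. On some instance, every planner satisfies $\mathrm{Loss}+\sqrt\Upsilon\,\mathrm{Regret}=\Omega(\sqrt{\Upsilon LS})$, where the loss is measured against the best fixed plan. On another, agents that repair their previous plan by individual best responses lose $\Omega(\Upsilon\sqrt{LS})$, whatever their update order and their weighting of past messages. If groups of up to $k$ agents may respond jointly, the optimal worst-case loss is $\Theta(\sqrt{\Upsilon LS}+\Upsilon\sqrt{(1-k/M)LS})$, provided $B\ln K$ is a large multiple of $\ln M$. This last statement, and the tightness of the first two, concern instances in which a plan can meet each sensor in only one interval between changes.

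**Index Terms**—Multi-Agent Systems, Monte Carlo Tree Search, Online Replanning, Lower Bounds, Sensor Networks

## 1 Introduction

Teams of autonomous vehicles can gather data from sensors that are too far apart to form a network. When the sensors drift, the natural strategy is to observe their new positions, revise the plan, move, and repeat.

Nguyen et al. [1] implement this strategy with SW-MCTS, a decentralized tree search that discards old rollouts through a sliding window. Each agent keeps its search tree after a change and optimizes its marginal contribution against the paths announced by its teammates. Their main guarantee is a regret bound that improves on that of Dec-MCTS [2] by a logarithmic factor. Their experiments measure a different quantity, the fraction of sensors harvested, in environments where sensor positions are redrawn independently at each change.

How far can a mission be improved by reducing planning regret? We answer this for the worst case of that environment model, allowing unlimited computation. Below, $L=MB\ln K$ bounds the logarithm of the number of joint plans. The number of changes satisfies $C\le\Upsilon<B/2$, where $C$ is an absolute constant. Our contributions are:

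- We prove a trade-off for **every** planner when $S\ge C\Upsilon L$. Regret below a small constant times $\sqrt{LS}$ forces a loss of order $\sqrt{\Upsilon LS}$. Regret $\sqrt{LS/2}$ is already achieved on the same instance by never replanning.
- We prove that decentralized best responses can lose a further factor $\sqrt\Upsilon$ when $M\ge2$ and $S\ge C\Upsilon^2L$. In a two-agent example they harvest a vanishing fraction of the sensors. Both exact centralized replanning and the unrevised initial plan harvest almost all of them.
- We determine how much joint optimization by groups of $k$ agents helps, when $S\ge L^{CM}$ and $B\ln K\ge C\ln M$. Leaving even one agent out of each joint optimization makes the loss linear in $\Upsilon$.
- We match these bounds up to constant factors on single-pass instances, a class that contains all our constructions.

Section 2 discusses earlier work, and Sections 3 and 4 define the model and the planners. Section 5 states the bounds, Section 6 gives an example, and Section 7 concludes. The theorems are proved in the appendices.

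## 2 Background and Related Work

Existing lower bounds for these planners concern the difficulty of learning. Garivier and Moulines [3] bound the regret achievable in switching bandits, and Mendelson and Tadmor [4] prove a stronger gap-free bound for sliding-window UCB. UCT can need a tower of exponentials to find the best leaf [5], [6]. These obstructions disappear when rewards are known and computation is free. Ours do not.

It is known that revising a plan can be harmful. Examples include re-solving in revenue management [7], [8], churning in UAV assignment [9], and time-inconsistent planning [10]. The bias we exploit, that a plan selected on one sample looks better than it is, is the optimizer's curse [11]. Those works study particular decision rules, whereas Theorem 1 covers all planners. The closest trade-off we know is the incompatibility of regret and competitive ratio in adversarial convex optimization [12]. Our upper bounds use the telescoping argument familiar from anticipatory algorithms [13].

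In a static coverage game with marginal-contribution utilities, every equilibrium achieves half the optimum [14]. The work closest to Theorem 2 is on the price of uncertainty [15], [16], where adversarial perturbations drive best-response dynamics to poor states. Here the perturbations are independent draws from a fixed law, all agents observe them exactly, and the bound holds for every update order. The proof uses a set closed under best responses, as in [17]. Theorem 3 builds on the observation that $k$-optimal solutions resemble error-correcting codes [18].

## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

Each of $M$ agents follows a path of $B$ edges in a directed motion graph of out-degree at most $K\ge2$. As in [1], every edge costs one unit, whatever its length. There are at most $S$ sensors, each worth one unit. A sensor is harvested the first time it is in range of a traversed edge. An edge that reaches no sensor is *idle*.

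Each sensor has a fixed position distribution. A *snapshot* is an independent draw of all positions. At most $\Upsilon$ changes, at fixed times, divide the mission into *epochs* $0,1,\dots$, governed by independent snapshots $X^0,X^1,\dots$. The team observes $X^j$ when epoch $j$ begins.

An instance is *single-pass* if, for every joint plan and every sensor, the edges of the plan that can reach the sensor lie in one epoch. Our lower bounds use single-pass instances, so they also hold without this restriction.

**TABLE 1: Main symbols.**

| Symbol | Meaning |
|---|---|
| $M,\ B,\ K$ | Number of agents, travel budget, out-degree |
| $S,\ \Upsilon$ | Numbers of sensors and of changes |
| $L$ | $MB\ln K$ |
| $k$ | Largest group that may optimize jointly |
| $c,\ C$ | Small and large positive absolute constants |

We use two kinds of sensors. A *sure* sensor is reached by each edge either always or never. A *two-sided* sensor lies on side $+1$ or $-1$ with equal probability, and an edge may cover either side or both.

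Both kinds arise in the planar version of the tethered model of [1]. Let the cable be no longer than the transmission radius $R$, and let the position be symmetric about a line through the anchor and almost surely off that line. A pass over the anchor always reaches the sensor. A pass parallel to the line at distance $R$ covers exactly one side. With distant anchors and curved edges, any prescribed coverage pattern can be realized.

### 3.2 Problem Formulation

A *planner* is any rule, possibly randomized, that selects the agents' next edges from past observations. It may know the graph, the distributions and the change times.

At any moment, let $V$ be the largest final harvest still attainable if the sensors remain where they are. The *regret of a step* is the decrease in $V$ caused by that step, under the snapshot in force during the step. In tree-search terms, it is the gap between the best root action and the executed one. Let $\mathrm{Reg}$ be the expected total regret over the mission.

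Let $\mu^*$ be the largest expected harvest of a joint plan fixed before any observation, and define
$$\mathrm{Loss}=\mu^*-\mathbb E[\text{number of sensors harvested}].$$

**Problem 1.** Determine the smallest worst-case loss compatible with low regret, and with decentralized replanning.

## 4 Models of Decentralized Replanning

Both models are granted a joint plan that is optimal for $X^0$. After each change they revise the inherited plan under the new snapshot, and follow the result until the next change.

### 4.1 Best-Response Planners

After a change, each agent holds a list of *announced* paths, initially containing only its inherited path. It may add any path whose expected marginal contribution is within $1/2$ of the best possible, against some probability distribution on its teammates' announced paths. The revision ends with a joint plan, made of announced paths, that no single agent can improve.

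The distribution is arbitrary and may differ at every update. The model therefore includes simultaneous updates, lost or stale messages, and any windowed or discounted average of the messages of the current revision. An agent's marginal contribution differs from the team utility by a term independent of its own path, so we may work with team utility.

### 4.2 Group Replanning

A *$k$-wise planner* repeatedly selects a group of at most $k$ agents and replaces their paths by jointly optimal ones, keeping the other paths fixed. Groups may be selected in any way. The revision ends with a plan that no single agent can improve.

*Remark:* Best-response planners idealize SW-MCTS with accurate tree searches. We do not analyze its dynamics at a fixed number of iterations. Moreover, the regret in [1] concerns simulated rollouts, while ours concerns executed moves. Theorem 1 applies to SW-MCTS directly, since it applies to every planner.

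## 5 Theoretical Bounds on Replanning Performance

The lower bounds use the following assumption.

**Assumption 1.** The number of changes satisfies $C\le\Upsilon<B/2$.

A *cluster* is a set of $m$ two-sided sensors. Its *imbalance* $Y$ is defined so that side $x\in\{\pm1\}$ holds $m/2+xY$ sensors. We need two standard estimates.

**Lemma 1.** The imbalance is symmetric, and $\mathbb E|Y|\le\sqrt m/2$. If $\eta$ is a positive integer and $m\ge16\eta^2$, then $\mathbb P(Y\ge\eta)\ge1/4$.

*Proof.* The variance is $m/4$. Each atom has probability at most $1/\sqrt m$, and at most $2\eta$ atoms lie in $(-\eta,\eta)$. ∎

**Lemma 2.** Let $g_1,\dots,g_N$ be functions of a snapshot, each changing by at most one when one sensor moves. Then
$$\mathbb E\max_i\,(g_i-\mathbb Eg_i)\le\sqrt{S\ln N/2}.$$

*Proof.* The bounded differences inequality [19] gives $\mathbb Ee^{\lambda(g_i-\mathbb Eg_i)}\le e^{\lambda^2S/8}$. By Jensen's inequality, the left side of the lemma is at most $\ln N/\lambda+\lambda S/8$. Optimize over $\lambda>0$. ∎

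### 5.1 Lower Bound for Every Planner

**Theorem 1.** Under Assumption 1, if $S\ge C\Upsilon L$, there is a single-pass instance on which every planner satisfies
$$\mathrm{Loss}+\sqrt\Upsilon\,\mathrm{Reg}\ge c\sqrt{\Upsilon LS}. \tag{1}$$
In this instance, different agents reach disjoint sets of sensors.

The proof is in Appendix A. An agent is repeatedly tempted to pay for a change of lane. Ordinarily it could postpone the change at no regret. We prevent this by making a lane change cancel all earlier bets, so that each postponement forfeits a bet that currently appears to be winning.

*Remark:* On this instance, any tree search whose executed moves become optimal as its planning budget grows has $\mathrm{Reg}\to0$. Its limiting loss is therefore at least $c\sqrt{\Upsilon LS}$.

### 5.2 Lower Bounds for Decentralized Planners

**Theorem 2.** Under Assumption 1, if $M\ge2$ and $S\ge C\Upsilon^2L$, there is a single-pass instance on which every best-response planner satisfies
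$$\mathrm{Loss}\ge c\,\Upsilon\sqrt{LS}. \tag{2}$$

The proof is in Appendix B. One agent gives up some sure sensors to exploit a favourable fluctuation, and its partner adapts to this choice. The next change removes the fluctuation. The partner's adaptation remains, so the new fluctuation can be exploited only by giving up more sure sensors.

**Theorem 3.** Under Assumption 1, let $1\le k<M$, $B\ln K\ge C\ln M$ and $S\ge L^{CM}$. There is a single-pass instance on which every $k$-wise planner satisfies
$$\mathrm{Loss}\ge c\,\Upsilon\sqrt{(1-k/M)LS}. \tag{3}$$

The proof, in Appendix C, stores the fluctuation in a codeword that no $k$ agents can replace by another.

### 5.3 Matching Upper Bounds

**Theorem 4.** On every single-pass instance:

(a) Following a plan optimal for $X^0$ gives $\mathrm{Reg}\le\sqrt{LS/2}$ and $\mathrm{Loss}\le\sqrt{LS/2}$.

(b) For $1\le k\le M$, every $k$-wise planner that begins each revision with the group $\{1,\dots,k\}$ satisfies
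$$\mathrm{Loss}\le\sqrt{\Upsilon LS/2}+\Upsilon\sqrt{(1-k/M)LS/2}.$$

The proof is in Appendix D. For single-pass instances, in the stated parameter ranges, we obtain the following.

- **The trade-off (1) is tight at both ends.** Part (a) attains one end. Part (b) with $k=M$ attains the other with zero regret.
- **The bound (2) is tight.** Agents that take turns making best responses form a best-response planner covered by part (b) with $k=1$.
- **The optimal worst-case loss of $k$-wise planners is**
$$\Theta\Big(\sqrt{\Upsilon LS}+\Upsilon\sqrt{(1-k/M)LS}\Big).$$
The first term is necessary because these planners have zero regret on the instance of Theorem 1, where agents do not interact.

## 6 A Two-Agent Example

**Corollary 1.** For $\Upsilon\ge12$ there is an instance with $M=K=2$, $B=2\Upsilon+1$, and $O(\Upsilon^2)$ vertices and sensors, with the following properties. The unrevised initial plan and exact centralized replanning both harvest a fraction $1-O(1/\Upsilon)$ of all sensors. Every best-response planner harvests a fraction $O(1/\Upsilon)$, with probability at least $1-\Upsilon e^{-\Upsilon/32}$.

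For $\Upsilon=12000$, the construction in Appendix B gives more than 92% in the first case and less than 8% in the second. These figures follow from the proof, whose constants are not optimized. The collapse occurs although every plan the agents follow is an equilibrium for the true current positions.

## 7 Conclusions

With independently relocated sensors, low planning regret does not by itself guarantee a good mission. In the worst single-pass case, improving on the regret bound of an unrevised plan by more than a constant factor costs as much, in order, as exact replanning. Individual best responses cost a further factor $\sqrt\Upsilon$. Joint responses reduce this cost according to the number of agents left out.

These are worst-case results, and they do not contradict the experiments on random layouts in [1]. The graphs of Theorems 1 and 3 are exponentially large in $B$, and Theorem 3 requires a very large number of sensors. Removing these requirements, and treating temporally correlated motion, remain open.

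## Appendix A: Proof of Theorem 1

**One component.** Fix positive integers $u$ and $d\ge\eta$, and put $n=64u$. The sensors are:

- a large cluster of size $16d^2$, with imbalance $Y$;
- $n$ small clusters of size $16\eta^2$, with imbalances $Y_1,\dots,Y_n$;
- $ud$ sure sensors.

At each step $t=1,\dots,n$, the agent takes an idle edge of a tree, choosing a *lane* $x_t\in\{\pm1\}$ and a *bet* $b_t\in\{\pm1\}$. A change follows each step. Put $x_0=1$, and call step $t$ a *switch* if $x_t\ne x_{t-1}$. Let $N$ be the number of switches and $e$ the time of the last one, with $e=1$ if there is none.

A final edge covers side $x_n$ of the large cluster and $d(u-N)_+$ sure sensors. It covers side $+1$ of small cluster $t$ for $t<e$, and side $b_t$ for $t\ge e$. Up to a term common to all paths, the value of a path under a snapshot is
$$x_nY+\sum_{t\ge e}(b_t-1)Y_t+d(u-N)_+. \tag{4}$$
The final edge is traversed under a fresh snapshot, so the first two terms have mean zero. Hence
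$$\mathrm{Loss}=d\,\mathbb E\min(N,u). \tag{5}$$

**Critical steps.** Before step $t$, let $x$, $N'$ and $e'$ be the current lane, switch count and last switch time. Call step $t$ *critical* if its snapshot satisfies
$$xY\le-d,\qquad Y_t\le-\eta,\qquad \sum_{s=e'}^{t-1}(b_s-1)Y_s\le0.$$
These events involve disjoint sets of clusters. By Lemma 1 and symmetry, step $t$ is critical with probability at least $\frac14\cdot\frac14\cdot\frac12=\frac1{32}$, conditionally on the past.

At a critical step, define
$$G_s=\max_{b=\pm1}(b-1)Y_s\ge0,\qquad F=\sum_{s\ge t}G_s,\qquad \beta=d(u-N'-1)_+.$$
Switching now and never again, with the best bets, gives (4) the value $|Y|+F+\beta$. A path that does not switch now falls into one of two cases.

- It never switches again. Its value is at most $-|Y|+F+\beta+d\le|Y|+F+\beta-d$.
- It switches later, which cancels all bets up to and including bet $t$. Its value is at most $|Y|+F-G_t+\beta$, and $G_t\ge2\eta$.

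Thus not switching at a critical step incurs regret at least $\eta$.

Let $J$ count the critical steps, and $J'$ those without a switch. Then $\min(N,u)\ge\min(J,u)-J'$ and $\mathrm{Reg}\ge\eta\,\mathbb EJ'$. Moreover, $J$ stochastically dominates a binomial variable of mean $2u$, so the Chernoff bound gives $\mathbb P(J<u)\le e^{-u/4}<4/5$. With (5),
$$\mathrm{Loss}+\frac d\eta\,\mathrm{Reg}\ge\frac{du}5. \tag{6}$$

**Scaling.** Take $u=\lfloor\Upsilon/64\rfloor$. Give each of the $n$ decision epochs $\lfloor(B-1)/n\rfloor\ge2$ edges. With these edges an agent can encode one decision in each of
$$h=\Big\lfloor\tfrac12\lfloor(B-1)/n\rfloor\log_2K\Big\rfloor\ge1$$
components with disjoint sensors. Its final edge covers the union of their prescribed sets, and any remaining edges are idle. There are $Q=Mh$ components, with $Qn=\Theta(L)$ and $Qn\le L$.

At epoch boundaries, $V$ is a sum over components, and within an epoch the regrets telescope. So both loss and regret add over components. The proof of (6) applies to each, since each receives a fresh snapshot in every epoch.

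Set $\eta=\lfloor\sqrt{S/(33Qn)}\rfloor$ and $d=\eta\lfloor\sqrt n\rfloor$. The condition on $S$ gives $\eta\ge\sqrt n$, so a component has at most $32n\eta^2+ud\le33n\eta^2$ sensors. Since $d/\eta\le\sqrt\Upsilon$, summing (6) yields
$$\mathrm{Loss}+\sqrt\Upsilon\,\mathrm{Reg}\ge Qdu/5=\Theta(Q\eta n^{3/2})=\Theta(\sqrt{\Upsilon LS}).\qquad∎$$

## Appendix B: Proofs of Theorem 2 and Corollary 1

**One pair of agents.** For a positive integer $\eta$, put
$$n=(B-\Upsilon-1)\lfloor\log_2K\rfloor\ge\Upsilon,\qquad m=16\eta^2+1,\qquad d=\lfloor n\eta/12\rfloor\ge1.$$
A change follows each of the first $\Upsilon$ steps.

Agent 1 starts at $h_0$ on a directed chain $h_0,h_1,\dots,h_{\Upsilon+1}$. It leaves the chain at some $h_\ell$, where $\ell\ge1$ is its *level*, and takes $\Upsilon+1-\ell$ idle edges. Its remaining edges spell a word $a\in\{\pm1\}^n$. Agent 2 takes $\Upsilon$ idle edges, chooses a parity $\epsilon\in\{0,1\}$, and spells a word $b\in\{\pm1\}^n$. Only the edges spelling words cover sensors, as follows.

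- There are $n$ clusters of size $m$, with imbalances $Y_i$. Agent 1 covers side $a_i$ of cluster $i$, collecting $Z(a)=nm/2+\sum_ia_iY_i$.
- Each triple of a parity, a position and a sign has $m$ sure sensors. For every $i$, agent 1 covers $(\ell\bmod2,i,a_i)$ and agent 2 covers $(\epsilon,i,-b_i)$.
- Two sets, labelled $0$ and $1$, have $2d$ sure sensors each. Agent 1 covers set $\ell\bmod2$, and agent 2 covers set $1-\epsilon$.
- A *reserve* has $\Upsilon d$ sure sensors, of which agent 1 covers $(\Upsilon+1-\ell)d$.

This makes $5nm+(\Upsilon+4)d$ sensors. With $\Delta$ denoting Hamming distance, the team utility is
$$2nm+4d+Z(a)+(\Upsilon+1-\ell)d-\begin{cases}m\,\Delta(a,b),&\ell\equiv\epsilon\pmod 2,\\2d,&\text{otherwise.}\end{cases} \tag{7}$$
Since $m$ is odd, $Z$ has a unique maximizer $a^*$. The initial plan therefore has level 1, parity 1, and both words equal to $a^*$.

**One revision.** Suppose that epoch $j\ge1$ begins with agent 1 at $h_j$ and inherited paths
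$$\alpha_0=(j,a),\qquad\beta_0=(j\bmod2,\,a).$$
With $a^*$ now denoting the maximizer for the new snapshot, put
$$\alpha_1=(j+1,a^*),\qquad\beta_1=((j+1)\bmod2,\,a^*).$$
The word $a$ is independent of this snapshot, and $Z(a^*)-Z(a)=2\sum_i(-a_iY_i)_+$. By Lemma 1 and Hoeffding's inequality, more than $n/8$ indices satisfy $a_iY_i\le-\eta$, except with probability at most $e^{-n/32}$. Outside that exception,
$$Z(a^*)-Z(a)>3d. \tag{8}$$
Assume (8). We show that only these four paths can be announced.

For agent 1, levels below $j$ are unreachable. A level $\ell\ge j+2$ is strictly dominated by level $\ell-2$ with the same word. For the other two levels, (7) gives a word $a'$ the following values, up to a common constant.

| Level | Against $\beta_0$ | Against $\beta_1$ |
|---|---|---|
| $j$ | $Z(a')-m\Delta(a',a)$ | $Z(a')-2d$ |
| $j+1$ | $Z(a')-3d$ | $Z(a')-d-m\Delta(a',a^*)$ |

Flipping one letter changes $Z$ by at most $m$, so the upper-left entry is at most $Z(a)$. By (8), $\alpha_1$ is the unique maximizer in both columns. Utilities are integers, so it wins by at least one against every mixture of $\beta_0$ and $\beta_1$.

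For agent 2, consider a mixture with weight $q$ on $\alpha_1$ and $1-q$ on $\alpha_0$. The expected penalty in (7) is $2dq$ for $\beta_0$ and $2d(1-q)$ for $\beta_1$. Any other path with the parity of $\beta_0$ has penalty at least $(1-q)m+2dq$. If $q\le2/3$, it is worse than $\beta_0$ by at least $m/3$. If $q>2/3$, it is worse than $\beta_1$ by at least $2d/3$. Both margins exceed $1/2$. The other parity is symmetric.

By induction on announcements, the lists stay within $\{\alpha_0,\alpha_1\}$ and $\{\beta_0,\beta_1\}$. The only pair among these that neither agent can improve is $(\alpha_1,\beta_1)$. Agent 1 therefore proceeds to $h_{j+1}$, and the argument repeats.

**The mission.** With probability at least $1-\Upsilon e^{-n/32}$, the final level is $\Upsilon+1$ and no reserve sensor is harvested. A fixed plan with level 1, parity 1 and equal words has no penalty and harvests the whole reserve. Since $\mathbb EZ(a^*)\le nm/2+n\sqrt m/2$,
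$$\mathrm{Loss}\ge\Upsilon d\,(1-\Upsilon e^{-n/32})-n\sqrt m/2.$$
Under Assumption 1, this is $\Omega(\Upsilon n\eta)$.

For Theorem 2, use $Q=\lfloor M/2\rfloor$ disjoint pairs, leaving any remaining agent idle. Each agent's best responses depend only on its partner, and $Qn=\Theta(L)$. Take $\eta=\lfloor\sqrt{S/(86Qn)}\rfloor$. The condition on $S$ gives $\eta\ge\Upsilon$, so a pair has at most $86n\eta^2$ sensors. The total loss is $\Omega(Q\Upsilon n\eta)=\Omega(\Upsilon\sqrt{LS})$.

For Corollary 1, use one pair with $\eta=1$ and $n=\Upsilon$. The reserve has $\Upsilon\lfloor\Upsilon/12\rfloor$ sensors, and there are at most $86\Upsilon$ others. The initial plan and the exact centralized replanner both leave the chain at $h_1$ and harvest the whole reserve. For each level or parity, words can be spelled on a ladder with two vertices per letter, so $O(\Upsilon^2)$ vertices suffice. ∎

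## Appendix C: Proof of Theorem 3

**Parameters and options.** Put $r=M-k$, and let $n$ be the largest multiple of 8 not exceeding $\frac14B\log_2K$. Set
$$\eta=\Big\lfloor\sqrt{\tfrac{S}{35rn}}\Big\rfloor,\quad m=16\eta^2+1,\quad d=\frac{n\eta}4,\quad D=\frac{rd}2,\quad H=120\Upsilon rn\eta.$$
The hypotheses ensure $2^n\ge M$ and $D\ge4M$.

Identify $\{\pm1\}^n$ with the field $\mathbb F_{2^n}$ through a binary basis. Take the Reed–Solomon code obtained by evaluating polynomials of degree below $r$ at $M$ distinct points. Any $r$ symbols can be prescribed freely, and they determine the codeword.

Each agent takes $\Upsilon$ idle edges, with a change after each. It then descends a tree to one *option*, whose last edge covers the sensors specified below. An option is either $(\ell,a)$ with a word $a$, or a *blank* $(\ell,\bot)$, where $1\le\ell\le\Upsilon+1$. There are $(\Upsilon+1)(2^n+1)\le K^{B-\Upsilon}$ options. The *tag* of an option records its level and whether it is blank.

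**Penalties.** A *box* is a product $A_1\times\dots\times A_M$ of sets of options. Suppose agent $i$ covers a given set of $w$ sure sensors exactly when its option lies outside $A_i$. These sensors are missed exactly on the box. Thus, up to a constant, $w$ sensors impose a penalty $w$ on any box.

**Random part of the utility.** Each agent $i\le r$ owns $n$ clusters of size $m$. An option with word $a$ covers the sides specified by $a$, collecting $nm/2+z_i(a)$, where $z_i(a)$ is the signed sum of the imbalances. A blank covers both sides of the agent's own clusters. A blank of agent 1 covers both sides of every cluster.

Impose penalty $rnm/2$ when agent 1 is blank. For $2\le i\le r$, impose penalty $nm/2$ when agent $i$ is blank and agent 1 is not. Up to a constant, the net contribution $z(p)$ to a plan $p$ is zero if agent 1 is blank. Otherwise it is the sum of $z_i(a_i)$ over the non-blank agents $i\le r$. This uses at most $2rnm\le34rn\eta^2$ sensors.

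**Deterministic part.** Two kinds of plans are *valid*.

- In a *writing plan* $\mathsf W_\ell(t,\sigma)$, where $1\le t\le M$ and $\sigma$ is a codeword, agents $i\le t$ hold $(\ell,\sigma_i)$ and the others hold $(\ell,\bot)$. Its score is $-\ell D-d\min(t,r)+t$.
- In an *erasing plan* of level $\ell\le\Upsilon$, the agents of a set $T\ni1$ hold $(\ell+1,\bot)$ and the others hold arbitrary non-blank options of level $\ell$. Its score is $-(\ell+1)D-M+|T|$.

Every invalid plan receives score at most $-H$. The utility is a constant plus $z(p)$ plus the score.

To realize these scores, use one box for each vector of tags. It remains to penalize plans with writing tags in which some bit of a symbol $i>r$ is wrong. The correct bit is a sum modulo two of $r$ bits, each determined by the word of one of the first $r$ agents. For a given tag vector, each such violation is therefore a union of $2^r$ boxes.

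Altogether we use at most $(2\Upsilon+2)^M(1+Mn2^M)=L^{O(M)}$ boxes, each with penalty at most $H$. Since $S\ge L^{CM}$, they need at most $rn\eta^2$ sensors. The instance thus has at most $S$ sensors.

**Good events.** For a snapshot, let $\sigma^*$ be the unique codeword whose first $r$ symbols maximize $z_1,\dots,z_r$. Put $z^*=\sum_{i\le r}z_i(\sigma_i^*)$. Then $|z(p)|\le z^*$ for all $p$, and $\mathbb Ez^*\le3rn\eta$. Consider the following events, the last of which applies when epoch $j\ge1$ inherits $\mathsf W_j(M,\sigma)$.

1. $z_i(\sigma_i^*)\ge d$ for all $i\le r$. By Lemma 1 and Hoeffding's inequality, this fails with probability at most $re^{-n/8}$.
2. $z^*\le H/4$. By Markov's inequality, this fails with probability at most $1/(10\Upsilon)$.
3. $\sum_{i\le r}z_i(\sigma_i)\le D-2M$. The sum has $rnm$ independent symmetric terms $\pm1/2$, and $D-2M\ge rn\eta/16$. By Hoeffding's inequality, this fails with probability at most $e^{-n/2176}$.

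For large $C$, these probabilities sum over all epochs to at most $1/2$.

All valid scores exceed $-H/2$, so event 2 makes every valid plan better than every invalid one. Under events 1 and 2, the unique optimum for $X^0$ is $\mathsf W_1(M,\sigma^*)$.

**One revision.** Suppose epoch $j\ge1$ inherits $\mathsf W_j(M,\sigma)$ and the three events hold. Let $\mathsf E(T)$ be the erasing plan of level $j$ in which the agents outside $T$ retain their symbols $\sigma_i$. Define
$$\mathcal G=\{\mathsf W_j(M,\sigma)\}\cup\{\mathsf E(T):1\in T\}\cup\{\mathsf W_{j+1}(t,\sigma^*):1\le t\le M\}.$$

By event 3, $\mathsf E(\{1\})$ is strictly better than $\mathsf W_j(M,\sigma)$. Adding an agent to $T$ is a strict improvement. By event 1, so are passing from $\mathsf E(\{1,\dots,M\})$ to $\mathsf W_{j+1}(1,\sigma^*)$ and increasing $t$ by one. Thus a single agent can improve every member of $\mathcal G$ other than $\mathsf W_{j+1}(M,\sigma^*)$.

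We next show that optimal group responses remain in $\mathcal G$. Let a group $\Gamma$ of at most $k$ agents respond to a plan in $\mathcal G$, and let $O$ be its complement, so $|O|\ge r$. Each agent in $O$ holds $(j,\sigma_i)$, $(j+1,\bot)$ or $(j+1,\sigma_i^*)$. The resulting plan $p'$ is valid, so these tags leave four possibilities.

- *$p'$ is a writing plan of level $j$.* All of $O$ hold symbols of $\sigma$, which forces $p'=\mathsf W_j(t,\sigma)$ with $t\ge r$. The plan $\mathsf W_j(M,\sigma)$ is available and is strictly better unless $t=M$.
- *$p'$ is an erasing plan of level $j$.* Optimality forces every agent in $\Gamma$ to be blank. Hence $p'=\mathsf E(T)$ for some $T$.
- *$p'=\mathsf W_{j+1}(t,\sigma')$.* The plan $\mathsf W_{j+1}(t,\sigma^*)$ agrees with $p'$ on $O$, and is strictly better unless the two coincide.
- *$p'$ is an erasing plan of level $j+1$.* All of $O$ hold symbols of $\sigma^*$. Then $\mathsf W_{j+1}(M,\sigma^*)$ is available and strictly better, a contradiction.

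Therefore $p'\in\mathcal G$, and the revision ends at $\mathsf W_{j+1}(M,\sigma^*)$.

**The mission.** With probability at least $1/2$, the final plan is a writing plan of level $\Upsilon+1$. Omitting the common constant, the harvest is then at most $z^*-(\Upsilon+1)D+M$. It is always at most $z^*-D+M$. A fixed plan $\mathsf W_1(M,\sigma)$ has mean $-3D+M$. Since $D=rn\eta/8$,
$$\mathrm{Loss}\ge\Upsilon D/2-2D-3rn\eta=\Omega(\Upsilon\sqrt{rnS}).$$
Finally, $rn=\Theta((1-k/M)L)$. ∎

## Appendix D: Proof of Theorem 4

The bounds are nondecreasing in $\Upsilon$, so assume there are exactly $\Upsilon$ changes. Let $f_j(p,X)$ count the sensors in range of the epoch-$j$ edges of plan $p$ under snapshot $X$. Put $U_j=\sum_{i\ge j}f_i$. Let $V_j(p,X)$ be the maximum of $U_j(p',X)$ over plans $p'$ that agree with $p$ before epoch $j$, with $V_{\Upsilon+1}=0$.

By the single-pass property, the harvest of an executed plan is $\sum_jf_j(p,X^j)$. The same property shows that each $U_j(p,\cdot)$, and any maximum of these functions, changes by at most one when a sensor moves. A bar denotes expectation over $X$ with $p$ fixed. Put $V^*=\mathbb E\max_pU_0(p,X)\ge\mu^*$.

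**(a)** Let $p$ be optimal for $X^0$. There are at most $e^L$ plans, so by Lemma 2 the expected harvest is
$$V^*-\mathbb E\big[U_1(p,X^0)-\bar U_1(p)\big]\ge V^*-\sqrt{LS/2}.$$
The regret in epoch $j$ is $V_j(p,X^j)-f_j(p,X^j)-V_{j+1}(p,X^j)$, which vanishes for $j=0$. Later snapshots are independent of $p$, so their expected regrets telescope:
$$\mathrm{Reg}=\mathbb E\big[\bar V_1(p)-\bar U_1(p)\big].$$
Every fixed plan satisfies $\bar f_0(p)+\bar V_1(p)\le V^*$. Another application of Lemma 2 gives
$$\mathrm{Reg}\le V^*-\mathbb E\bar U_0(p)=\mathbb E\big[U_0(p,X^0)-\bar U_0(p)\big]\le\sqrt{LS/2}.$$

**(b)** Define $V'_j$ like $V_j$, but also keep the paths of agents $k+1,\dots,M$ as in $p$. Let $p^j$ be the plan followed in epoch $j$. Then
$$U_{j+1}(p^j,X^j)\le V'_{j+1}(p^j,X^j),\qquad V'_{j+1}(p^j,X^{j+1})\le U_{j+1}(p^{j+1},X^{j+1}).$$
The second inequality holds because agents $1,\dots,k$ respond first, and later responses cannot reduce the utility.

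Let epoch $j$ have $B_j$ steps, and put $L_j=MB_j\ln K$ and $L'=(1-k/M)L$. Given the history before epoch $j$, the function $V'_{j+1}(p^j,\cdot)$ belongs to a fixed family of at most $e^{L_j+L'}$ functions. Apply Lemma 2 to $X^j$, and use the independence of $p^j$ and $X^{j+1}$, to obtain
$$\mathbb EU_j(p^j,X^j)\le\mathbb Ef_j(p^j,X^j)+\mathbb EU_{j+1}(p^{j+1},X^{j+1})+\sqrt{S(L_j+L')/2}.$$
Sum over $j<\Upsilon$, using $\mathbb EU_0(p^0,X^0)=V^*$ and $U_\Upsilon=f_\Upsilon$. Since $\sum_jL_j\le L$, the Cauchy–Schwarz inequality gives
$$\mathrm{Loss}\le\sum_{j<\Upsilon}\sqrt{S(L_j+L')/2}\le\sqrt{\Upsilon LS/2}+\Upsilon\sqrt{L'S/2}.\qquad∎$$
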